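# Two Gradients Suffice to Defeat Dimension-Free Deterministic Algorithms for Approximate Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** Tian and So proved that a deterministic algorithm with a local oracle cannot find Goldstein approximate stationary points of Lipschitz functions in a dimension-free number of queries. We give a short proof of this theorem. Apart from a constant floor, our hard function is a max–min of affine functions with only two distinct gradients, and its analysis consists of a sign check and two inner products. The same argument proves their companion theorem on general zero-respecting algorithms. It also extends both theorems to every tolerance below $1/\sqrt2$ times the Lipschitz constant, which is the best possible constant for general deterministic algorithms.

**Keywords** Goldstein stationarity · Oracle complexity · Deterministic algorithms · Lower bounds

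**Mathematics Subject Classification (2020)** 68Q25 · 90C56 · 90C60

## 1 Introduction

Many objectives in machine learning and statistics are Lipschitz but neither convex nor differentiable. For the problem

$$\min_{\boldsymbol x\in\mathbb R^d} f(\boldsymbol x)$$

with such an $f$, a realistic target is an $(\varepsilon,\delta)$-Goldstein approximate stationary (GAS) point [4]. This is a point for which some convex combination of subgradients, taken within distance $\delta$, has norm at most $\varepsilon$. Randomized algorithms reach this target in a number of queries independent of $d$ [13, 11, 2]. Tian and So [10] showed that deterministic algorithms cannot, even if each query reveals $f$ on a whole neighborhood of unspecified size. Our purpose is to give a simpler proof of their result.

### 1.1 Our Results and Techniques

Theorems 1 and 2 below contain Theorems 1 and 2 of [10]. They have the same oracle, algorithm classes, function class, and dimensions, and a wider range of parameters. For $C$-Lipschitz functions with initial gap at most $C$, and for all $\varepsilon<C/\sqrt2$ and $\delta<1$, they say:

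> *In the worst case, a deterministic algorithm needs at least $d$ queries to reach an $(\varepsilon,\delta)$-GAS point. If it is also general zero-respecting, no finite number of queries suffices, even in the plane.*

We begin as earlier proofs do. Each query $\boldsymbol q$ receives the answer $\boldsymbol x\mapsto x_1-q_1$. Afterwards, we choose a unit vector $\boldsymbol u$ orthogonal to $\boldsymbol e_1$ and to all queries. A sawtooth in the variable $x_1$ is consistent with these answers, but its gradients $\boldsymbol e_1$ and $-\boldsymbol e_1$ average to zero.

The algorithm, however, has seen only the rising edges of the sawtooth. We may therefore *tilt the falling edges* by adding $\boldsymbol u^\top\boldsymbol x$ to them. With $S$ the set of first coordinates of the queries and $\eta>0$ small, this gives

$$h(\boldsymbol x)=\max_{s\in S}\ \min\big\{x_1-s,\ \ \boldsymbol u^\top\boldsymbol x+\eta-(x_1-s)\big\}.$$

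The answers are unchanged, because $\boldsymbol u^\top\boldsymbol x$ vanishes at every query. The two gradients are now $\boldsymbol e_1$ and $\boldsymbol u-\boldsymbol e_1$, and the line through them has distance $1/\sqrt5$ from the origin. It only remains to truncate $h$ from below.

### 1.2 Related Work

*Linear Lower Bounds.* Besides [10], the works of Kornowski and Shamir [8] and Jordan et al. [6] give $\Omega(d)$ lower bounds, for a first-order oracle. From these three papers we take the resisting answers, the hidden orthogonal direction, and the truncation. Related resisting constructions appear in [12, 13], and hidden directions go back to [9].

*Exponential Lower Bounds.* Kornowski [7] and, independently, Ding and Yuan [3] recently proved lower bounds exponential in $d$ for a local oracle. Like [10], both confine the relevant gradients to a convex set that avoids the origin. The construction in [3] is the closest to ours. It takes an envelope of one branch per query, and it excludes stationarity because the function has constant slope along a fixed direction. We use both devices. Our contribution is the tilted sawtooth, which removes the estimates that these interpolations require; see Section 3.2.

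*Notation.* The norm is Euclidean, $\mathbb B_\delta(\boldsymbol x)$ is the closed ball of radius $\delta$ about $\boldsymbol x$, $\boldsymbol e_j$ is the $j$-th standard basis vector, and $[T]:=\{1,\dots,T\}$. "Near $\boldsymbol x$" means on some neighborhood of $\boldsymbol x$.

*Organization.* Section 2 fixes the model. Section 3 states the results and compares the proofs. Section 4 contains our proofs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Generalized Differentiation and Approximate Stationarity

**Definition 1 (Subdifferentials [1, 4])** Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and let $\delta\ge0$. The Clarke subdifferential and the Goldstein $\delta$-subdifferential of $f$ are

$$\partial f(\boldsymbol x):=\operatorname{conv}\Big\{\lim_n\nabla f(\boldsymbol x_n):\boldsymbol x_n\to\boldsymbol x\Big\},\qquad \partial_\delta f(\boldsymbol x):=\operatorname{conv}\bigcup_{\boldsymbol y\in\mathbb B_\delta(\boldsymbol x)}\partial f(\boldsymbol y).$$

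The first formula ranges over all sequences along which the gradients exist and converge.

**Definition 2 (GAS)** A point $\boldsymbol x$ is $(\varepsilon,\delta)$-GAS for $f$ when $\operatorname{dist}(\mathbf 0,\partial_\delta f(\boldsymbol x))\le\varepsilon$.

### 2.2 Settings

The model is that of [10, Section 2.3].

*Local Oracle.* A query at $\boldsymbol x$ returns a function that agrees with $f$ near $\boldsymbol x$. The size of the neighborhood is not disclosed.

*Algorithm Class.* We write $\boldsymbol x^{A[f],(t)}$ for the $t$-th query of an algorithm $A$ on $f$. As in [10], the first query is $\mathbf 0$. The class $\mathcal A_{\rm det}$ of deterministic algorithms is defined by the following property.

**(D)** If two Lipschitz functions $f,f'$ agree near each of the first $t$ queries of $A$ on $f$, then $A$ makes the same first $t+1$ queries on $f$ and on $f'$.

Call coordinate $j$ *inactive* at $\boldsymbol x$ if there is a $\nu>0$ such that $f(\boldsymbol y)=f(\boldsymbol y+\theta\boldsymbol e_j)$ whenever both arguments lie in $\mathbb B_\nu(\boldsymbol x)$. An algorithm in $\mathcal A_{\rm det}$ is *general zero-respecting* if each query vanishes in every coordinate that was inactive at all earlier queries. These algorithms form the class $\mathcal A_{\text{det-gzr}}$.

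*Function Class.* The class $\mathcal F^{\rm Lip}_{C,d}$ consists of the $C$-Lipschitz functions $f:\mathbb R^{d'}\to\mathbb R$ with $d'\le d$ and $f(\mathbf 0)-\inf f\le C$. Our hard functions have $d'=d$.

## 3 Deterministic Inapproximability of Goldstein Stationarity

### 3.1 Main Results

**Theorem 1 (Deterministic)** *Let $C>0$, $0\le\delta<1$, and $0\le\varepsilon<C/\sqrt2$. If $T\ge1$ and $d\ge T+1$, then*

$$\inf_{A\in\mathcal A_{\rm det}}\ \sup_{f\in\mathcal F^{\rm Lip}_{C,d}}\ \min_{t\in[T]}\ \operatorname{dist}\Big(\mathbf 0,\partial_\delta f\big(\boldsymbol x^{A[f],(t)}\big)\Big)>\varepsilon.\tag{1}$$

**Theorem 2 (Deterministic general zero-respecting)** *Let $C,\delta,\varepsilon$ be as in Theorem 1. With $\mathcal A_{\text{det-gzr}}$ in place of $\mathcal A_{\rm det}$, inequality (1) holds for all $T\ge1$ and $d\ge2$.*

The theorems of [10] are the special case $C\ge6$, $\delta<\frac12$, $\varepsilon<\frac1{2\sqrt{17}}$.

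**Remark 1** As in [10], both theorems remain true when $f$ is required to be piecewise linear. Our hard function is built from at most $2T+1$ affine functions.

### 3.2 Discussion

*On Lower Bounds.* The main work in each earlier proof is to interpolate the resisting answers without creating a small Goldstein subgradient.

- Tian and So [10] use nine lemmas. They build a sawtooth and a separate "wedge" function, analyze a seven-region decomposition of the wedge, apply Carathéodory's theorem, and solve a three-variable minimization problem. A rotation argument then gives Theorem 1.
- The proofs in [8, 6] blend two linear functions inside small balls, using quadratic weights. Third derivatives of the blend reveal the hidden direction [10, Section 3.2], so these proofs do not cover a local oracle.
- Kornowski [7] extends the answers from a union of balls by infimal convolution with the support function of a cap of the unit ball. The proof needs a positivity lemma for this support function, a compatibility inequality between the balls, and a separation argument to locate the gradients.
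- Ding and Yuan [3, Lemma 3.2] use the function
$$\min_i\big\{\boldsymbol e_1^\top(\boldsymbol x-\boldsymbol q_i)+\beta\,(\|\boldsymbol P(\boldsymbol x-\boldsymbol q_i)\|-r)_+\big\}.$$
Here $\boldsymbol P$ projects along a direction that satisfies angle conditions with $\boldsymbol e_1$ and with every difference $\boldsymbol q_i-\boldsymbol q_j$. The parameters $\beta$ and $r$ are fitted to those angles, and norm estimates separate the branches and bound the Lipschitz constant.

This comparison leaves out the probabilistic lemmas of [7, 3], which serve their stronger, exponential conclusions.

All of these constructions isolate each query in a small wedge, ball, or tube. Ours uses the order of the real line instead. The function $x_1-s$ is already negative at every query to the left of $s$, and one more affine function handles every query to the right.

*On Upper Bounds.* For $\delta>0$ and $C/\sqrt2<\varepsilon<C$, Ding and Yuan [3, Proposition 5.3] give a deterministic first-order algorithm with a dimension-free query bound. Hence the constant $1/\sqrt2$ in Theorem 1 cannot be increased.

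Their lower bound requires $\varepsilon<C/3$, and they leave the dimension dependence undetermined for $C/3\le\varepsilon\le C/\sqrt2$. Theorem 1 excludes a dimension-free bound throughout $C/3\le\varepsilon<C/\sqrt2$. Combining our construction with the random choice of direction from [7, 3] even gives an exponential lower bound there. We record this as a supplement, which is not used for Theorems 1 and 2.

**Proposition 1 (Exponential bound)** *Let $C,\delta,\varepsilon$ be as in Theorem 1, and let $\kappa>0$ be small enough that $\frac{C}{1+\kappa}\big(\frac1{\sqrt2}-\kappa\big)>\varepsilon$. Then (1) holds whenever $d\ge2$ and $1\le T\le\exp(\kappa^2(d-1)/4)$.*

## 4 Proofs

Throughout, $C>0$ and $0\le\delta<1$. We fix $\kappa>0$, the steepness of the falling edges, and put $c:=C/(1+\kappa)$. The value $\kappa=1$ already covers the parameter range of [10]. Smaller values serve only to reach the optimal constant.

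### 4.1 The Construction

**Lemma 1 (Tilted sawtooth)** *Let $Q\subset\mathbb R^d$ be a finite set containing $\mathbf 0$. Suppose that some unit vector $\boldsymbol u$ is orthogonal to $\boldsymbol e_1$ and to every point of $Q$. Then there is a piecewise linear $f\in\mathcal F^{\rm Lip}_{C,d}$ such that, for every $\boldsymbol q\in Q$,*

*(a) $f(\boldsymbol x)=c\,(x_1-q_1)$ near $\boldsymbol q$;*

*(b) $\operatorname{dist}(\mathbf 0,\partial_\delta f(\boldsymbol q))\ge\rho:=\dfrac{C}{\sqrt2\,(1+\kappa)^2}$.*

*Proof* Let $S:=\{q_1:\boldsymbol q\in Q\}$, and choose $\eta>0$ so that distinct elements of $S$ differ by more than $\eta$. Define

$$h(\boldsymbol x):=\max_{s\in S}\ \min\Big\{x_1-s,\ \ \boldsymbol u^\top\boldsymbol x+\kappa\big(\eta-(x_1-s)\big)\Big\},\qquad f:=\max\{-C,\ c\,h\}.$$

*Local agreement.* Fix $\boldsymbol q\in Q$. At $\boldsymbol x=\boldsymbol q$, the minimum indexed by $s$ has entries $r$ and $\kappa(\eta-r)$, where $r:=q_1-s$.

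- If $s=q_1$, the entries are $0$ and $\kappa\eta>0$.
- If $s\ne q_1$, then $r<0$ or $r>\eta$, so the minimum is negative.

Thus, at $\boldsymbol q$, the entry $x_1-q_1$ is strictly below its partner and strictly above every other minimum. These finitely many strict inequalities persist near $\boldsymbol q$, so $h(\boldsymbol x)=x_1-q_1$ there.

*Truncation.* Every affine function in $h$ has gradient $\boldsymbol e_1$ or $\boldsymbol u-\kappa\boldsymbol e_1$, of norm at most $1+\kappa$. Hence $ch$ and $f$ are $C$-Lipschitz. Since $h(\boldsymbol q)=0$, we have $ch>-C$, and so $f=ch$, on the open unit ball $U$ centered at $\boldsymbol q$. This proves (a). In particular $f(\mathbf 0)=0$, and $f\ge-C$ then gives $f\in\mathcal F^{\rm Lip}_{C,d}$.

*Nonstationarity.* Both gradients have inner product $1$ with $\boldsymbol w:=\boldsymbol e_1+(1+\kappa)\boldsymbol u$. Therefore

$$h(\boldsymbol x+\tau\boldsymbol w)=h(\boldsymbol x)+\tau\qquad\text{for all }\boldsymbol x\in\mathbb R^d,\ \tau\in\mathbb R.$$

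So every gradient of $f$ at a point of $U$ lies in the hyperplane $H:=\{\boldsymbol g:\boldsymbol w^\top\boldsymbol g=c\}$. Since $H$ is closed and convex and $U$ is an open set containing $\mathbb B_\delta(\boldsymbol q)$, Definition 1 gives $\partial_\delta f(\boldsymbol q)\subseteq H$. Finally, $\|\boldsymbol w\|\le\sqrt2\,(1+\kappa)$, so $\operatorname{dist}(\mathbf 0,H)=c/\|\boldsymbol w\|\ge\rho$. This proves (b). □

### 4.2 Hardness Results

What remains is the usual resisting-oracle argument. We write it as an induction, so that the algorithm is only ever run on members of $\mathcal F^{\rm Lip}_{C,d}$. The two theorems differ only in the choice of $\boldsymbol u$.

*Proof (of Theorems 1 and 2)* Since $\varepsilon<C/\sqrt2$, we can choose $\kappa>0$ with $\rho>\varepsilon$. Fix an algorithm $A$ in the relevant class. We construct points $\boldsymbol q^{(t)}$ and functions $f_t$, for $t\in[T]$, with two properties:

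- $f_t$ is given by Lemma 1 for the set $Q_t:=\{\boldsymbol q^{(1)},\dots,\boldsymbol q^{(t)}\}$;
- the first $t$ queries of $A$ on $f_t$ are $\boldsymbol q^{(1)},\dots,\boldsymbol q^{(t)}$.

For $t=1$, take $\boldsymbol q^{(1)}:=\mathbf 0$ and $\boldsymbol u:=\boldsymbol e_2$. Given $f_t$ with $t<T$, let $\boldsymbol q^{(t+1)}$ be the $(t+1)$-st query of $A$ on $f_t$. In both settings there is a unit vector $\boldsymbol u$ orthogonal to $\boldsymbol e_1$ and to $Q_{t+1}$.

- *Theorem 2.* By (a), coordinate $2$ is inactive for $f_t$ at the first $t$ queries. Hence every point of $Q_{t+1}$ has second coordinate zero, and $\boldsymbol u=\boldsymbol e_2$ works.
- *Theorem 1.* The $t+1\le T<d$ vectors $\boldsymbol e_1,\boldsymbol q^{(2)},\dots,\boldsymbol q^{(t+1)}$ do not span $\mathbb R^d$, so some unit vector is orthogonal to all of them.

Lemma 1 now provides $f_{t+1}$. By (a), it agrees with $f_t$ near each point of $Q_t$. By (D), the first $t+1$ queries of $A$ on $f_{t+1}$ are $\boldsymbol q^{(1)},\dots,\boldsymbol q^{(t+1)}$. This completes the induction.

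By (b), the function $f=f_T$ satisfies

$$\min_{t\in[T]}\operatorname{dist}\Big(\mathbf 0,\partial_\delta f\big(\boldsymbol x^{A[f],(t)}\big)\Big)\ge\rho.$$

Since $\rho$ does not depend on $A$, the infimum over $A$ is at least $\rho>\varepsilon$. □

### 4.3 Supplement: Exponentially Many Queries

*Proof (of Proposition 1)* Let $Q\subset\mathbb R^d$ be any set of at most $T$ points containing $\mathbf 0$. We construct an $f\in\mathcal F^{\rm Lip}_{C,d}$ satisfying (a) and (b), with $\rho$ replaced by $c\,(1/\sqrt2-\kappa)>\varepsilon$. The induction of Section 4.2 then applies with this construction in place of Lemma 1, and with no orthogonality condition to check.

Let $\boldsymbol u:=(0,\sigma_2,\dots,\sigma_d)/\sqrt{d-1}$, where the $\sigma_j$ are independent uniform signs. Hoeffding's inequality [5] states that $\Pr(\sum_j a_j\sigma_j\ge\lambda)\le e^{-\lambda^2/2}$ whenever $\sum_j a_j^2\le1$ and $\lambda>0$. For distinct $\boldsymbol p,\boldsymbol q\in Q$, it gives

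$$\Pr\big(\boldsymbol u^\top(\boldsymbol q-\boldsymbol p)\ge\kappa\|\boldsymbol q-\boldsymbol p\|\big)\le e^{-\kappa^2(d-1)/2}\le T^{-2}.$$

There are fewer than $T^2$ such ordered pairs. We can therefore fix a unit vector $\boldsymbol u\perp\boldsymbol e_1$, and then an $\eta>0$, such that $\boldsymbol u^\top(\boldsymbol q-\boldsymbol p)+\eta<\kappa\|\boldsymbol q-\boldsymbol p\|$ for all of them. Define

$$h(\boldsymbol x):=\max_{\boldsymbol p\in Q}\ \min\big\{x_1-p_1,\ \ \boldsymbol u^\top(\boldsymbol x-\boldsymbol p)+\eta-\kappa\|\boldsymbol x-\boldsymbol p\|\big\},\qquad f:=\max\{-C,\ c\,h\}.$$

At $\boldsymbol q\in Q$, the minimum indexed by $\boldsymbol q$ has entries $0$ and $\eta$, and every other minimum is negative. Hence $h(\boldsymbol x)=x_1-q_1$ near $\boldsymbol q$. Every entry is $(1+\kappa)$-Lipschitz, so the truncation step of Lemma 1 applies unchanged. It gives (a), membership in $\mathcal F^{\rm Lip}_{C,d}$, and $f=ch$ on the open unit ball about $\boldsymbol q$.

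Along the unit vector $\boldsymbol w:=(\boldsymbol e_1+\boldsymbol u)/\sqrt2$, every entry increases at rate at least $1/\sqrt2-\kappa$, and hence so does $h$. The gradients of $f$ in that ball therefore lie in the closed half-space $\{\boldsymbol g:\boldsymbol w^\top\boldsymbol g\ge c\,(1/\sqrt2-\kappa)\}$. By Definition 1, so does $\partial_\delta f(\boldsymbol q)$, which gives the required form of (b). □

## 5 Concluding Remarks

Both hardness theorems of Tian and So follow from tilting the unseen edges of a sawtooth into an unexplored direction. The proof uses no result of nonsmooth analysis beyond the definitions. Together with the upper bound of Ding and Yuan, it places the boundary of dimension-free deterministic computation at $\varepsilon=C/\sqrt2$. We have not treated this endpoint itself, nor determined the best exponent in Proposition 1 as $\varepsilon$ approaches it.

## References

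1. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM (1990)
2. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In: Advances in Neural Information Processing Systems, vol. 35, pp. 6692–6703 (2022)
3. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
4. Goldstein, A.: Optimization of Lipschitz continuous functions. Mathematical Programming **13**(1), 14–22 (1977)
5. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**(301), 13–30 (1963)
6. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: Conference on Learning Theory, pp. 4570–4597 (2023)
7. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
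8. Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)
9. Nemirovskij, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley-Interscience (1983)
10. Tian, L., So, A.M.C.: No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. Mathematical Programming (2024). Preliminary version: arXiv:2210.06907
11. Tian, L., Zhou, K., So, A.M.C.: On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. In: International Conference on Machine Learning, pp. 21360–21379 (2022)
12. Vavasis, S.A.: Black-box complexity of local minimization. SIAM Journal on Optimization **3**(1), 60–80 (1993)
13. Zhang, J., Lin, H., Jegelka, S., Jadbabaie, A., Sra, S.: Complexity of finding stationary points of nonsmooth nonconvex functions. In: International Conference on Machine Learning, pp. 11173–11182 (2020)
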